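\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Simpler Analysis of Multiple Statistical Tests\\ via One Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphs built from noisy similarities contain wrong edges and lack correct ones. Wang et al.\ (2022) proved that testing two nodes against enough common candidates reduces both kinds of error by any prescribed factor. Their proof quotes two Chernoff bounds, derives two confidence limits and places a threshold between them. We give a shorter proof that quotes no concentration inequality. It bounds the \emph{product} of the two error probabilities, for all thresholds at once, and then takes a quantile as the threshold. The only analytic fact needed is $1+x\le e^x$. The theorem is obtained at full strength, and less than two thirds of its original bound on the number of tests is enough. The same argument covers real-valued similarities.
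\end{abstract}

\section{Introduction}

Graph structure learning has to decide, from noisy features, which pairs of nodes to connect. One test of a pair is unreliable. Wang, Zhang, Lin, Wang, Sun and Jin~\cite{wang} therefore test both nodes against each of $m$ common candidates and count the candidates that pass twice. Their main theorem~\cite[Theorem~1]{wang} gives an explicit $m$ beyond which a threshold on this count reduces the expected numbers of wrong decisions by a factor $\gamma$.

However, their proof does more than the statement requires. It locates the count twice, once for a pair from the same category and once for a pair from different categories. Each time it appeals to a multiplicative Chernoff bound, whose own proof needs an estimate for the logarithm. It must then show that the two locations do not overlap.

There is no need to locate either count. If some threshold made both errors likely, then a pair from different categories would often score at least as high as an independent pair from the same category. \textbf{One comparison} of the two counts rules this out, and the threshold plays no part in the calculation. We may then choose the threshold to control one error, and the other is controlled automatically. The comparison estimate is of a known kind, familiar from Poisson races~\cite{kamath} and community detection~\cite{abbe,hajek2}. We prove the form we need in a few lines.

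This paper makes three contributions:
(1)~A short proof of the theorem of Wang et al.\ is given from first principles.
(2)~The proof works under a weaker condition on $m$.
(3)~The same comparison yields their extension to real similarities, for which they use a further concentration inequality.

\section{Methodology}

Following~\cite{wang}, an edge between different categories is called \textbf{noisy}, and an absent edge within a category is called \textbf{missing}. The whole proof consists of Lemma~\ref{lem} in Section~\ref{sec:prelim} and its application in Section~\ref{sec:binary}. Real similarities are treated in Section~\ref{sec:real}. Logarithms are natural.

\subsection{Preliminary}
\label{sec:prelim}

\paragraph{Comparison of two counts.}
The next lemma says that no threshold can be bad for both of two counts whose means are far apart.

\begin{lemma}
\label{lem}
Let $X$ and $Y$ be independent, each a finite sum of independent $\{0,1\}$-valued variables, with $\E X=\lambda$, $\E Y=\mu$ and $0<\lambda<\mu$. Then for every real $\tau$,
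\[
\Prob(X\ge\tau)\,\Prob(Y\le\tau)\le e^{-(\sqrt{\mu}-\sqrt{\lambda})^2}.
\]
\end{lemma}

\begin{proof}
Each summand $Z$ satisfies, for all $u>0$,
\begin{equation}
\label{eq:one}
\E u^{Z}=1+(u-1)\E Z\le e^{(u-1)\E Z}.
\end{equation}
Put $t=\sqrt{\mu/\lambda}>1$. The positive variable $t^{X-Y}$ is at least $1$ when $X\ge\tau\ge Y$. By independence and Equation~\ref{eq:one}, with $u=t$ for $X$ and $u=1/t$ for $Y$,
\[
\Prob(X\ge\tau)\,\Prob(Y\le\tau)\le \E t^{X-Y}\le e^{(t-1)\lambda+(1/t-1)\mu}=e^{-(\sqrt{\mu}-\sqrt{\lambda})^2}.\qedhere
\]
\end{proof}

\subsection{One comparison on binary similarities}
\label{sec:binary}

We recall the model of~\cite{wang}. Every node belongs to one of two categories. A \textbf{single test} accepts a pair with probability $p$ if the categories agree and with probability $q<p$ otherwise. A node $v_i$ and a candidate $v_j$ have $m$ common candidates $v_k$, of which $\alpha m$ lie in the category of $v_i$, where $\alpha>\frac12$. Let $S^k_{i,j}=1$ if the tests of $(v_i,v_k)$ and $(v_k,v_j)$ both accept, and $S^k_{i,j}=0$ otherwise. The \textbf{multiple tests} method connects $v_i$ to $v_j$ when
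\[
S_{i,j}=\frac1m\sum_k S^k_{i,j}
\]
exceeds a threshold $S_t$.

As in the proof in~\cite{wang}, the tests entering $S_{i,j}$ are taken to be independent. Thus $mS_{i,j}$ is a sum of independent binary variables, and $S_{i,j}$ has mean
\[
a=pq\quad\text{(different categories)},\qquad
b=\alpha p^2+(1-\alpha)q^2\quad\text{(same category)}.
\]
We take $q>0$, $p<1$ and $\alpha<1$, since otherwise the bound in Equation~\ref{eq:hyp} below is not finite.

The numbers $N_{\mathrm{noisy}}$ and $N_{\mathrm{miss}}$ count the errors among $m$ candidates of $v_i$, of which $\alpha m$ share its category. Linearity of expectation gives the baseline, which serves only to interpret the theorem.

\begin{prop}[{\cite[Proposition~1]{wang}}]
With one single test per candidate, $\E N_{\mathrm{noisy}}=(1-\alpha)qm$ and $\E N_{\mathrm{miss}}=\alpha(1-p)m$.
\end{prop}

\begin{theorem}[{\cite[Theorem~1]{wang}}]
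\label{thm:main}
Let $\gamma>1$ and $\delta=\min((1-\alpha)q,\alpha(1-p))/\gamma$. If
\begin{equation}
\label{eq:hyp}
m>\frac{3\big((p+q)^2+(2\alpha-1)(p^2-q^2)\big)^2}{pq\big((p-q)^2+(2\alpha-1)(p^2-q^2)\big)^2}\,\log\frac1\delta,
\end{equation}
then there is a threshold $S_t$ at which each pair is decided wrongly with probability at most $\delta$, and
\[
\E N_{\mathrm{noisy}}\le(1-\alpha)qm/\gamma,\qquad
\E N_{\mathrm{miss}}\le\alpha(1-p)m/\gamma.
\]
\end{theorem}

\begin{proof}
Since $2(b\pm a)=(p\pm q)^2+(2\alpha-1)(p^2-q^2)$, we have $b>a$, and Equation~\ref{eq:hyp} is the last inequality in
\[
m(\sqrt b-\sqrt a)^2=\frac{ma(b-a)^2}{(a+\sqrt{ab})^2}\ge\frac{ma(b-a)^2}{(a+b)^2}>3\log\frac1\delta .
\]
Let $X$ and $Y$ be independent copies of $mS_{i,j}$ for different and for equal categories, respectively. By Lemma~\ref{lem}, for every $\tau$,
\begin{equation}
\label{eq:product}
\Prob(X\ge\tau)\,\Prob(Y\le\tau)\le e^{-m(\sqrt b-\sqrt a)^2}\le\delta^2 .
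\end{equation}
Take $S_t=\tau/m$, where $\tau$ is the largest integer with $\Prob(X\ge\tau)\ge\delta$. A noisy edge has probability $\Prob(X>\tau)<\delta$ by maximality, and a missing edge has probability $\Prob(Y\le\tau)\le\delta$ by Equation~\ref{eq:product}. Both expected counts are therefore at most $m\delta$, which gives the two bounds.
\end{proof}

The conclusion is printed in~\cite{wang} with equality signs, while the argument there establishes the upper bounds stated above. Appendix~\ref{app:equal} shows that a deterministic threshold cannot give equality in general, and that a randomized rule does.

\subsection{One comparison on real similarities}
\label{sec:real}

Wang et al.\ also let a single test return a score in $[-1,1]$, with mean $s_+$ within a category and $s_-$ across categories. Then $S^k_{i,j}$ is a product of two independent scores, and the two means of $S_{i,j}$ become
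\[
a=s_+s_-,\qquad b=\alpha s_+^2+(1-\alpha)s_-^2 .
\]
Their bound is defined when $0<s_-<s_+<1$ and $\frac12<\alpha<1$, and it reads as follows.

\begin{theorem}[{\cite[Appendix~E]{wang}}]
\label{thm:real}
Let $\gamma>1$ and $\delta=\min((1-\alpha)s_-,\alpha(1-s_+))/\gamma$. If
\[
m>\frac{4(a+b)^2}{a^2(b-a)^2}\log\frac1\delta,
\]
then some threshold on $S_{i,j}$ decides each pair wrongly with probability at most $\delta$. In particular, both expected error counts are at most $m\delta$.
\end{theorem}

It is enough to run the same comparison on the variables $(1-S^k_{i,j})/2$. The details are in Appendix~\ref{app:real}.

\section{Discussion}

\subsection{Simplicity of the proof}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. Table~\ref{tab} compares the two, counting the standard exponential-moment proof of the Chernoff bounds that the original quotes. Both arguments start from Equation~\ref{eq:one}. The original route goes on to need
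\[
(1\pm\epsilon)\log(1\pm\epsilon)\mp\epsilon\ge\epsilon^2/3\qquad(0<\epsilon<1).
\]
These logarithms come from the factor $t^{-\tau}$ in a bound on a single tail. In the product of the two tails, $t^{-\tau}$ and $t^{\tau}$ cancel, and the exponent that remains is minus a perfect square.

\begin{table}[h]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab}
\begin{tabular}{lll}
\toprule
Step & Wang et al.~\cite{wang} & This paper\\
\midrule
Exponential-moment bounds & two (inside the quoted lemma) & one (proved)\\
Estimates for $(1\pm\epsilon)\log(1\pm\epsilon)$ & two (inside the quoted lemma) & none\\
Confidence limits to solve for & two & none\\
Non-overlap of the limits & needed & not needed\\
Threshold & midpoint of the limits & a quantile\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Strength of the bound}

\paragraph{Fewer tests.}
The proof uses Equation~\ref{eq:hyp} only through
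\begin{equation}
\label{eq:weak}
m\ge\frac{2\log(1/\delta)}{(\sqrt b-\sqrt a)^2},
\end{equation}
so Theorem~\ref{thm:main} holds under this condition. The ratio of the new bound to the original one is $\frac23\big(\frac{a+\sqrt{ab}}{a+b}\big)^2$, which is always below $\frac23$. For $p=0.9$, $q=0.1$, $\alpha=0.8$ and $\gamma=10$, the bound falls from about $362$ to about $49$.

\paragraph{Choice of threshold.}
Our threshold is computable, since $\tau$ is a quantile of the binomial law with parameters $m$ and $pq$. A closed form is also available. Take $t=\sqrt{b/a}$ and $\tau=m(b-a)/\log(b/a)$, so that $t^\tau=e^{m(b-a)/2}$. By Equation~\ref{eq:one}, the bounds
\[
\Prob(X\ge\tau)\le t^{-\tau}\E t^X,\qquad \Prob(Y\le\tau)\le t^{\tau}\E t^{-Y}
\]
are both at most $e^{-m(\sqrt b-\sqrt a)^2/2}$, which is at most $\delta$ under Equation~\ref{eq:weak}. Hence the logarithmic mean $S_t=(b-a)/\log(b/a)$ works too, and it depends on neither $m$ nor $\gamma$.

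\section{Related Work}

\paragraph{Multiple Tests and Chernoff Bounds.}
The model, the method and both theorems are due to Wang et al.~\cite{wang}. Bounding a probability by an exponential moment goes back to Bernstein and Chernoff~\cite{chernoff}, and the convexity step in Appendix~\ref{app:real} is Hoeffding's~\cite{hoeffding}. Mulzer~\cite{mulzer} surveys five proofs of the Chernoff bound and the further estimates that lead to its multiplicative forms. The present proof keeps the opening step of the exponential-moment method and dispenses with those estimates.

\paragraph{Comparison of Two Sums.}
For independent Poisson variables with means $\lambda<\mu$, Kamath, \c{S}a\c{s}o\u{g}lu and Tse~\cite[Appendix~A]{kamath} record the bound $e^{-(\sqrt\mu-\sqrt\lambda)^2}$ on the chance that their order is reversed. The same exponent governs differences of binomials in the work of Abbe, Bandeira and Hall~\cite{abbe}. Hajek, Wu and Xu~\cite{hajek2} bound the tail of such a difference from above by an exponential moment and from below by a product of two tails. The logarithmic mean appears in their analysis of planted dense subgraphs~\cite{hajek1}. Even-Dar and Sandler~\cite[Lemma~16]{evendar} compare two general Bernoulli sums by way of two separate Chernoff bounds. Lemma~\ref{lem} is a variant of these estimates, and we claim no novelty for it.

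\paragraph{Ranking and Thresholding.}
Fixing one error probability and then studying the other is the approach of Neyman and Pearson~\cite{np}. That a good ranking gives a good classifier at a suitable threshold is also known; see Narasimhan and Agarwal~\cite{na}. What this work adds is that these ideas, joined to one comparison, replace the whole confidence-limit argument of~\cite{wang} and improve its bound.

\section{Conclusion}

The guarantee for multiple tests follows from a bound on the product of two tail probabilities and the choice of a quantile. The argument is self-contained, requires fewer tests than the original, and applies to both binary and real similarities.

\appendix

\section{Limitations}

Like the original, our analysis assumes that the tests entering one score are independent, and it does not cover the trained $\mathcal B$-Attention network of~\cite{wang}. No independence between the scores of different pairs is needed, because the copies $X$ and $Y$ are only a device of the proof. The theorem asserts that a suitable threshold exists, and our thresholds differ from the one constructed in the original proof.

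\section{The Equality Form of Theorem~\ref{thm:main}}
\label{app:equal}

Fix $p,q,\alpha$ and $m$. If Equation~\ref{eq:hyp} holds for one $\gamma>1$, it holds for an interval of values of $\gamma$. There are only $m+2$ distinct deterministic threshold rules, so they cannot give $\E N_{\mathrm{noisy}}=(1-\alpha)qm/\gamma$ throughout that interval.

Equality can be reached by randomizing. Let $e_1,e_2\le\delta$ be the probabilities of a noisy and of a missing edge in Theorem~\ref{thm:main}. Put $d_1=q/\gamma$ and $d_2=(1-p)/\gamma$. Then $e_1\le d_1$, $e_2\le d_2$ and $d_1+d_2<1$, so
\[
w=\frac{1-d_1-d_2}{1-e_1-e_2}\in(0,1].
\]
Follow the threshold rule with probability $w$, connect the pair outright with probability $d_1-we_1$, and reject it outright with probability $d_2-we_2$. These three numbers are nonnegative and sum to $1$. The error probabilities are now exactly $d_1$ and $d_2$, so $\E N_{\mathrm{noisy}}=(1-\alpha)qm/\gamma$ and $\E N_{\mathrm{miss}}=\alpha(1-p)m/\gamma$.

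\section{Detailed Proof for Real Similarities}
\label{app:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
By convexity, $u^z\le1+(u-1)z$ for $u>0$ and $z\in[0,1]$. So the bound in Equation~\ref{eq:one}, and with it Lemma~\ref{lem}, holds for summands with values in $[0,1]$.

As before, $0<a<b<1$. Let $X$ and $Y$ be independent copies of $\sum_k(1-S^k_{i,j})/2$, now for equal and for different categories, respectively. Their means $\lambda=m(1-b)/2$ and $\mu=m(1-a)/2$ satisfy $0<\lambda<\mu<m/2$. Hence
\[
(\sqrt\mu-\sqrt\lambda)^2=\frac{(\mu-\lambda)^2}{(\sqrt\mu+\sqrt\lambda)^2}
\ge\frac{m(b-a)^2}{8}>\frac{(a+b)^2}{2a^2}\log\frac1\delta\ge2\log\frac1\delta .
\]
Let $\tau$ be the largest real number with $\Prob(X\ge\tau)\ge\delta$. It exists because $X$ is bounded and this probability is left-continuous in $\tau$. Then $\Prob(X>\tau)\le\delta$ by maximality, and $\Prob(Y\le\tau)\le\delta$ by the lemma. These are the probabilities of a missing and of a noisy edge for the rule that connects a pair when $S_{i,j}\ge1-2\tau/m$.
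\end{proof}

\end{document}
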